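\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diam}{\operatorname{diam}}

\title[Toric quartet inequalities are stable below four]{Toric quartet inequalities are stable\\ below a factor of four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among Laplacians with positive edge weights, the concentration matrices of Brownian motion tree models are cut out by binomial inequalities on quartets. We relax these inequalities by a factor $q$. Every positive solution is spectrally within a bounded factor of some tree model, uniformly in the number $n$ of leaves, if and only if $q<4$. The worst factor grows at least like $\log^2 n$ for $q=4$, and it equals $n^{\min\{\log_2 q-2,\,1\}+o(1)}$ for every fixed $q\geq 4$.
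\end{abstract}

\maketitle

\section{Introduction}

In Felsenstein's model \cite{Fel} for the evolution of a continuous trait, the trait performs a Brownian motion along the branches of a tree. Sturmfels, Uhler and Zwiernik \cite{SUZ} proved that membership in this model is decided by binomial constraints on the concentration matrix, four leaves at a time. We determine how much slack these constraints tolerate.

Let $T$ be a tree with leaves $0,1,\ldots,n$, where $n\geq 3$, whose inner vertices have degree at least three. We root $T$ at $0$. For a vertex $v\neq 0$, let $g_v\in\{0,1\}^n$ indicate the leaves below $v$. The \emph{Brownian motion tree model} on $T$ consists of the centered Gaussians whose covariance matrix is positive definite and has the form
\begin{equation}\label{eq:model}
\Sigma\,=\,\sum_{v\neq 0}\theta_v\, g_vg_v^T,\qquad \theta_v\geq 0 .
\end{equation}
We call $K=\Sigma^{-1}$ a \emph{tree matrix} if (\ref{eq:model}) holds for some $T$.

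Any symmetric $n\times n$ matrix $K=(\kappa_{ij})$ is the reduced Laplacian of the complete graph on $\{0,1,\ldots,n\}$, with edge weights $p_{ij}=-\kappa_{ij}$ and $p_{0i}=\sum_j\kappa_{ij}$. By \cite[Theorem 2.6]{SUZ}, a positive definite $K$ comes from the model on $T$ exactly when all $p_{ij}$ are nonnegative and
\begin{equation}\label{eq:SUZ}
p_{ik}p_{jl}\,=\,p_{il}p_{jk}\,\leq\, p_{ij}p_{kl}
\end{equation}
for all distinct leaves such that the paths $\overline{ij}$ and $\overline{kl}$ share no edge. We remove the reference to $T$ and introduce a slack $q\geq 1$. The matrix $K$ is \emph{$q$-relaxed} if all $p_{ij}$ are strictly positive and
\begin{equation}\label{eq:relaxed}
\min\{\,p_{ik}p_{jl},\;p_{il}p_{jk}\,\}\,\leq\, q\cdot p_{ij}p_{kl}
\qquad\text{for all distinct } i,j,k,l\in\{0,\ldots,n\}.
\end{equation}
Such a matrix is positive definite. By (\ref{eq:SUZ}) and the four point theorem \cite{Bun}, the $1$-relaxed matrices are the tree matrices with positive weights.

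The \emph{distortion} $D(K)$ of a positive definite matrix $K$ is the infimum of all $D$ such that $K'\preceq K\preceq D K'$ for some tree matrix $K'$. Here $\preceq$ is the semidefinite order. The condition says that one tree model reproduces the variance of every linear combination of the leaf variables within a factor $D$. We study
$$
D_n(q)\,=\,\sup\,\bigl\{\,D(K)\,:\,K\text{ is a $q$-relaxed $n\times n$ matrix}\,\bigr\}.
$$

\begin{example}[$n=3$]\label{ex:square}
Put weight $1$ on the sides of the square $0123$ and weight $1/q$ on its diagonals. The three products in (\ref{eq:relaxed}) are $1,1,q^{-2}$, so
$$
K\,=\,\begin{bmatrix}2+1/q&-1&-1/q\\-1&2+1/q&-1\\-1/q&-1&2+1/q\end{bmatrix}
$$
is $q^2$-relaxed. Let $Y$ have covariance matrix $K^{-1}$ and set $Y_0=0$. The variance of $Y_i-Y_j$ is $q/(q+1)$ on a diagonal and $(3q+1)/(4q+4)$ on a side. In a tree model these variances satisfy the four point condition. Hence $D(K)\geq 4q/(3q+1)$. \hfill\qed
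\end{example}

Our main result locates a phase transition at $q=4$. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\begin{theorem}\label{thm:main}
The worst distortion of a $q$-relaxed matrix behaves as follows.
\begin{enumerate}
\item[(a)] If $1<q<4$, then it is bounded independently of $n$. More precisely,
$$
\frac{c}{(4-q)^2}\,\leq\,\sup_n D_n(q)\,\leq\,\exp\Bigl(C\,\frac{q-1}{4-q}\Bigr).
$$
\item[(b)] If $q=4$, then $\,c\log^2 n\leq D_n(4)\leq \exp(C\sqrt{\log n})$.
\item[(c)] If $q>4$ is fixed, then $\,D_n(q)=n^{\min\{\log_2q-2,\,1\}+o(1)}\,$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

All three lower bounds come from regular polygons. Near $q=1$, part (a) gives distortion $1+O(q-1)$ for every $n$, and Example~\ref{ex:square} shows that this rate is optimal. The linear description (\ref{eq:model}) has no such stability, as we shall see in Example~\ref{ex:linear}. At the other extreme, every Laplacian with positive weights has distortion at most $n^{1+o(1)}$. Thus, for $q\geq 8$, the inequalities (\ref{eq:relaxed}) no longer improve the exponent.

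Subsequent work on the model, such as \cite{BCEMR,CMR,THSZU}, concerns likelihood estimation and exact toric structure. The best earlier bounds on $D_n(q)$ that we know of come from other fields. Condition (\ref{eq:relaxed}) says that $-\log p_{ij}$ is hyperbolic in the sense of Gromov \cite{Gro}, whose tree approximation lemma yields $D_n(q)\leq n^{\log_2 q+o(1)}$. Spanning tree preconditioners \cite{BSS,EEST,SW} yield the bound $n^{1+o(1)}$ just mentioned. Both grow polynomially for every $q>1$. Theorem~\ref{thm:main} lowers Gromov's exponent to $\max\{\log_2q-2,0\}$ and shows that the resulting exponents are optimal. Earlier appearances of the same threshold are discussed in Remark~\ref{rem:earlier}.

Section~\ref{sec:energy} gives an obstruction to small distortion, and it reduces the upper bounds to Theorem~\ref{thm:metric}, a statement about arbitrary weighted metric spaces. The lower bounds are proved in Section~\ref{sec:polygon}. Theorem~\ref{thm:metric} is proved for small exponents in Section~\ref{sec:heavy} and in general in Section~\ref{sec:shell}, where we also complete the proof of Theorem~\ref{thm:main}.

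\section{Tree models and their energies}\label{sec:energy}

Set $m=n+1$. The \emph{energy} of $f=(f_0,\ldots,f_n)\in\RR^m$ is
$$
\cE_K(f)\,=\sum_{0\leq i<j\leq n}p_{ij}(f_i-f_j)^2\,=\,y^TKy,\qquad\text{where } y_i=f_i-f_0 .
$$
Given a set $S$ of leaves and $\gamma\in\RR$, the \emph{reflection} $f^{S,\gamma}$ has the entries $f_i$ for $i\in S$ and $2\gamma-f_i$ for $i\notin S$.

\begin{lem}\label{lem:reflect}
Let $K$ be positive definite and $D>D(K)$. There is a set $S$ with $m/3\leq|S|\leq 2m/3$ such that every $f\in\RR^m$ satisfies
$\,\cE_K(f^{S,\gamma})\leq D\,\cE_K(f)\,$ for some $\gamma\in\RR$.
\end{lem}

\begin{proof}
Choose a tree matrix $K'$ with $K'\preceq K\preceq DK'$, given by $T$ and $\theta$. There is an inner vertex $o$ such that each component of $T-o$ contains at most $m/2$ of the $m$ leaves. Some union of these components contains between $m/3$ and $2m/3$ leaves. Let $S$ be the set of those leaves.

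By (\ref{eq:model}), the number $y^TK'y$ is the minimum of $\sum_v a_v^2$ subject to $y=\sum_v a_v\sqrt{\theta_v}\,g_v$. This constraint says that $f$ extends to a function $F$ on all vertices, with $F_v-F_w=a_v\sqrt{\theta_v}$ on each edge $w\to v$. Take a minimizer, set $\gamma=F_o$, and replace $F$ by $2\gamma-F$ on the components that do not meet $S$. The result extends $f^{S,\gamma}$, and each $a_v$ changes at most by a sign. Therefore
$\,\cE_K(f^{S,\gamma})\leq D\,\cE_{K'}(f^{S,\gamma})\leq D\,\cE_{K'}(f)\leq D\,\cE_K(f)$.
\end{proof}

\begin{example}\label{ex:linear}
Let $h_i=i/m$ and $\eta>0$, and let $\Sigma$ be the $n\times n$ matrix $I+\mathbf 1\mathbf 1^T+\eta\,(h_ih_j)$. Its entries, and also the variances of all differences $Y_i-Y_j$, are within a factor $1+\eta$ of those for the star tree with unit edge lengths. For $K=\Sigma^{-1}$ we have
$$
\cE_K(f)\,=\,\min_{a,b\in\RR}\,\Bigl(\,\sum_{i=0}^n(f_i-a-bh_i)^2+b^2/\eta\Bigr).
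$$
Thus $\cE_K(h)\leq 1/\eta$. Up to additive constants, $h^{S,\gamma}-bh$ equals $(1-b)h$ on $S$ and $-(1+b)h$ off $S$. One of the two slopes has absolute value at least one, and both sets have at least $m/3$ elements. This gives $\cE_K(h^{S,\gamma})\geq cm$, and so $D(K)\geq c\eta n$. Any fixed slack in the covariance coordinates allows distortion of order $n$. \hfill\qed
\end{example}

We turn to upper bounds. Let $(X,d)$ be a finite metric space with weights $\mu_x>0$. For $s>0$ we consider the following quadratic form on $\RR^X$, summed over unordered pairs of distinct points:
$$
E_{d,s}(f)\,=\,\sum_{\{x,y\}}\frac{\mu_x\mu_y}{d(x,y)^s}\,(f_x-f_y)^2 .
$$
An \emph{ultrametric} is a metric $u$ with $u(x,y)\leq\max\{u(x,z),u(z,y)\}$. The forms $E_{u,s}$ belong to the hierarchical Laplacians studied in \cite{BGPW}.

\begin{prop}\label{prop:reduce}
Let $K$ be $q$-relaxed, where $q=2^s>1$. Put $X=\{1,\ldots,n\}$ and $\mu_i=p_{0i}$. There is a metric $d$ on $X$ with the following property. If an ultrametric $u\geq d$ satisfies $E_{d,s}\leq\Gamma E_{u,s}$, then $D(K)\leq q^2\,\Gamma$.
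\end{prop}

\begin{proof}
Set $\tau_{ij}=\mu_i\mu_j/p_{ij}$ and $\tau_{ii}=0$. The case $l=0$ of (\ref{eq:relaxed}) reads $\tau_{ij}\leq q\max\{\tau_{ik},\tau_{kj}\}$. So $\tau^{1/s}$ satisfies the same inequality with $2$ in place of $q$. Frink's theorem \cite[Theorem 1.2]{Sch} states that such a function admits a metric $d$ with $\frac14\tau^{1/s}\leq d\leq\tau^{1/s}$. Equivalently,
$$
q^{-2}\mu_i\mu_j\,d(i,j)^{-s}\,\leq\,p_{ij}\,\leq\,\mu_i\mu_j\,d(i,j)^{-s}\qquad\text{for } 1\leq i<j\leq n.
$$
Given $u$, define $K'$ by $p'_{0i}=\mu_i$ and $p'_{ij}=q^{-2}\mu_i\mu_j\,u(i,j)^{-s}$. Then $K'\preceq K\preceq q^2\Gamma K'$.

It remains to see that $K'$ is a tree matrix. Let $T$ be the rooted tree whose clades are the balls of $u$. For an inner vertex $v$ whose clade has $u$-diameter $u_v$, put $t_v=\frac12\log(q^2u_v^s)$. Assign the length $t_v-t_w>0$ to an inner edge $v\to w$, the length $t_v-\log\mu_i$ to a pendant edge $v\to i$, and the length $-t_v$ to the edge $0\to v$. The path between any two leaves $i,j$ then has length $-\log p'_{ij}$. Edges at leaves contribute equally to the three products in (\ref{eq:SUZ}), so the signs of their lengths are irrelevant. Hence $p'$ satisfies (\ref{eq:SUZ}), and \cite[Theorem 2.6]{SUZ} applies.
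\end{proof}

\begin{theorem}\label{thm:metric}
Let $0<s<2$. Every finite metric space $(X,d)$ with positive weights has an ultrametric $u\geq d$ such that
$$
E_{u,s}\,\leq\,E_{d,s}\,\leq\,\exp\Bigl(\frac{Cs}{2-s}\Bigr)\,E_{u,s}.
$$
\end{theorem}

The left inequality follows from $u\geq d$. No bound on dimension and no doubling condition is assumed.

\begin{rem}\label{rem:earlier}
The closest earlier result is due to Abraham, Bartal and Neiman \cite{ABN}. They construct an ultrametric $u\geq d$ such that the average of $(u/d)^s$ over all pairs is bounded for $s<2$, and they show that cycles prevent this for $s=2$. Yim \cite{Yim} uses their method to fit trees under average hyperbolicity. These results control one average over pairs, whereas Theorem~\ref{thm:metric} controls all functions $f$ with one ultrametric. For equally spaced points on an interval and $1<s<2$, our theorem reflects the classical fact that the Haar system characterizes the Sobolev space $H^{(s-1)/2}$. A loss of $\log^2 n$ at the endpoints of the Haar range is familiar from multilevel preconditioning; see \cite{Osw}.
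\end{rem}

\section{Lower bounds from polygons}\label{sec:polygon}

Identify the leaves with $\ZZ/m\ZZ$, and write $|i-j|$ for the cyclic distance. Place them at the vertices of a regular polygon inscribed in a circle of circumference $m$. The chord lengths satisfy $\frac12|i-j|\leq\ell_{ij}\leq|i-j|$. Let $K_{m,s}$ be the matrix with weights $p_{ij}=\ell_{ij}^{-s}$. Ptolemy's inequality gives
$$
\ell_{ij}\ell_{kl}\,\leq\,\ell_{ik}\ell_{jl}+\ell_{il}\ell_{jk}\,\leq\,2\max\{\ell_{ik}\ell_{jl},\,\ell_{il}\ell_{jk}\},
$$
so $K_{m,s}$ is $2^s$-relaxed. Up to scale, $m=4$ gives the matrices of Example~\ref{ex:square}.

\begin{theorem}\label{thm:polygon}
We have $D(K_{m,2})\geq c\log^2m$. For $s>2$ we have
$$
D(K_{m,s})\,\geq\,c\,2^{-s}\,m\Big/\sum_{k=1}^m k^{2-s}.
$$
\end{theorem}

The second bound has order $m^{s-2}$ for $s<3$, order $m/\log m$ for $s=3$, and order $m$ for $s>3$. It is an energy analogue of the theorem of Rabinovich and Raz \cite{RR} that cycles embed badly into trees.

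\begin{proof}
Since $D(K)\geq 1$, we may assume that $m$ is large. Write $K=K_{m,s}$, let $D>D(K)$, and take $S$ from Lemma~\ref{lem:reflect}. We keep only the pairs separated by $S$. For every $f$ this gives
\begin{equation}\label{eq:cut}
\min_{\gamma\in\RR}\sum_{i\in S,\;j\notin S}\frac{(f_i+f_j-2\gamma)^2}{|i-j|^s}\,\leq\,D\,\cE_K(f).
\end{equation}

First let $s>2$. Choose neighbors $a,a+1$ that are separated by $S$, and set $f_i=|i-a|$. The arc $\{i:f_i\geq m/8\}$ has more than $2m/3$ elements, so it contains a second pair of separated neighbors. The sum $f_i+f_j$ equals $1$ on the first pair and is at least $m/4$ on the second. Hence the left side of (\ref{eq:cut}) is at least $\frac12(m/4-1)^2$. From $|f_i-f_j|\leq|i-j|$ we get $\cE_K(f)\leq 2^sm\sum_{k\leq m}k^{2-s}$, and the claim follows.

Now let $s=2$. We look for a point at which $S$ has a boundary on every scale. Call an arc \emph{balanced} if the fraction of its elements that lie in $S$ is in $[\frac13,\frac23]$. Sliding an arc by one step changes its number of elements of $S$ by at most one. So, in sliding an arc of even size from a fraction below $\frac13$ to a fraction above $\frac23$, we pass a balanced arc. Let $L=\lfloor\log_2m\rfloor$. The average fraction over all arcs of size $2^L$ is $|S|/m$, so one of them is balanced. Applying the same reasoning to the two halves of a balanced arc, we obtain balanced arcs $I_L\supset\cdots\supset I_1$ with $|I_k|=2^k$.

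Fix $a\in I_1$ and set $f_i=\log_2(1+|i-a|)$. For $k=3,6,9,\ldots$ up to $L$, consider
$$
J_k\,=\,\{\,i\in I_k\,:\,|i-a|\geq 2^{k-3}\,\}.
$$
On $J_k$ we have $k-3<f_i\leq k$, so these sets are disjoint. Fewer than $2^k/4$ elements were removed from $I_k$. Thus $J_k$ has at least $2^k/12$ elements in $S$ and at least $2^k/12$ outside $S$, and their mutual distances are below $2^k$. The left side of (\ref{eq:cut}) is therefore at least
$$
\min_{\gamma}\;\frac1{36}\sum_{k}\operatorname{dist}\bigl(\gamma,[k-3,k]\bigr)^2\,\geq\,cL^3 .
$$
Indeed, at most $L/6+3$ of the $\lfloor L/3\rfloor$ intervals come within distance $L/4$ of $\gamma$.

The numbers $x_i=1+|i-a|$ satisfy $|x_i-x_j|\leq|i-j|$, and they take each value at most twice. Since $\log(1+t)/t$ is decreasing, we find
$$
\cE_K(f)\,\leq\,16\sum_{x=1}^m\sum_{h\geq1}\frac{\log_2^2(1+h/x)}{h^2}
\,\leq\,16\sum_{x=1}^m\frac1x\int_0^\infty\frac{\log_2^2(1+t)}{t^2}\,dt\,\leq\,CL .
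$$
Now (\ref{eq:cut}) gives $D\geq cL^2$.
\end{proof}

\begin{rem}
Two other strengthenings of Theorem~\ref{thm:main}(a) also fail. First, zero weights cannot be allowed. The cycle graph with unit weights and $m\geq5$ satisfies (\ref{eq:relaxed}) for $q=1$, since at most one of the three products is nonzero. The first argument above shows that its distortion is at least $cm$.

Second, the approximation cannot be entrywise, for any $s>0$. Suppose that the weights of $K_{m,s}$ satisfy $p'\leq p\leq\Gamma p'$ for a tree matrix $K'$. Define $\tau$ and $\tau'$ as in Proposition~\ref{prop:reduce}. Then $\tau'$ is an ultrametric and $\Gamma^{-2}\tau\leq\tau'\leq\Gamma\tau$. On the arc $[m/4,3m/4]$, the number $\tau_{ij}$ has order $|i-j|^sm^{-2s}$. Comparing the endpoints of the arc with its consecutive pairs shows that $\Gamma^3$ has order at least $m^s$.
\end{rem}

\section{Ultrametrics from heavy balls}\label{sec:heavy}

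Fix a finite metric space $(X,d)$ with positive weights, and fix $f\in\RR^X$. We regard $\mu$ as a measure and write $B(x,r)$ for closed balls. For $A\subseteq X$, let $\bar f_A$ be the $\mu$-average of $f$ on $A$, and put $\var_A=\sum_{x\in A}\mu_x(f_x-\bar f_A)^2$. Then
\begin{equation}\label{eq:var}
\mu(A)\var_A\,=\sum_{\{x,y\}\subseteq A}\mu_x\mu_y(f_x-f_y)^2 .
\end{equation}
For small $s$ it suffices to merge overlapping balls of large mass, as in Cartan's covering lemma.

\begin{prop}\label{prop:small}
There is an ultrametric $u\geq d$ such that, for all $0<s<1$,
$$
E_{d,s}\,\leq\,(1+2\eta)\,E_{u,s},\qquad\text{where }\ \eta=\frac{4^s}{1-s}-1 .
$$
\end{prop}

\begin{proof}
Call a ball $B(x,r)$ \emph{$\lambda$-heavy} if $\mu(B(x,r))\geq\lambda r$. Let $\mathcal Q_\lambda$ be the finest partition of $X$ in which each $\lambda$-heavy ball lies in one block. As $\lambda$ increases, these partitions refine each other, from $\{X\}$ down to the singletons. Let $u(x,y)$ be the diameter of the smallest block that contains $x$ and $y$. This is an ultrametric, and $u\geq d$.

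Two points of a block $A\in\mathcal Q_\lambda$ are joined by a chain of overlapping $\lambda$-heavy balls in $A$. In a shortest chain, the balls in odd positions are disjoint, and so are those in even positions. Hence $\diam A\leq4\mu(A)/\lambda$. For $x\neq y$, the ball $B_{xy}=B(x,d(x,y))$ is $\lambda$-heavy for $\lambda=\mu(B_{xy})/d(x,y)$. So the smallest block containing $x,y$ lies in $\mathcal Q_{\lambda'}$ for some $\lambda'\geq\lambda$. It follows that
$$
u(x,y)/d(x,y)\,\leq\,4\mu(A)/\mu(B_{xy})\qquad\text{for every block $A$ containing $x$ and $y$.}
$$

Set $e_{xy}=(u(x,y)/d(x,y))^s-1\geq0$ and $e_{xx}=0$. Fix a block $A$ and $x\in A$. Ordering the points of $A$ by their distance from $x$, we see that
$$
\sum_{y\in A}\mu_y(1+e_{xy})\,\leq\,4^s\mu(A)^s\int_0^{\mu(A)}t^{-s}\,dt\,=\,(1+\eta)\,\mu(A).
$$
Using $(f_x-f_y)^2\leq2(f_x-\bar f_A)^2+2(f_y-\bar f_A)^2$ and (\ref{eq:var}), we obtain
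\begin{equation}\label{eq:block}
\sum_{\{x,y\}\subseteq A}e_{xy}\,\mu_x\mu_y(f_x-f_y)^2\,\leq\,2\eta\sum_{\{x,y\}\subseteq A}\mu_x\mu_y(f_x-f_y)^2 .
\end{equation}
For a block $A$ with at least two points, put $b_A=(\diam A)^{-s}-(\diam A^+)^{-s}\geq0$. Here $A^+$ is the next larger block, and the second term is omitted for $A=X$. Then $u(x,y)^{-s}=\sum_{A\ni x,y}b_A$. Multiplying (\ref{eq:block}) by $b_A$ and summing over $A$ gives $E_{d,s}-E_{u,s}\leq2\eta E_{u,s}$.
\end{proof}

This proves Theorem~\ref{thm:metric} for $s\leq\frac12$, because $\eta\leq Cs$ in that range.

\section{Cutting along thin shells}\label{sec:shell}

To reach all $s<2$, we build nested partitions whose blocks have small boundaries. This idea comes from the dyadic cubes of Christ \cite{Chr} and their version for non-doubling measures in Euclidean space by David and Mattila \cite{DM}. Our levels are indexed by density instead of radius. This is what makes the constants independent of the space.

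Fix an exponent $\beta\in[\frac54,2)$. The \emph{perimeter} of $S\subseteq X$ is
$$
\pi(S)\,=\,\sup_{\rho>0}\,\rho^{-\beta}N_\rho(S),\qquad\text{where}\quad
N_\rho(S)\,=\!\!\sum_{\substack{x\in S,\;y\notin S\\ d(x,y)\leq\rho}}\!\!\mu_x\mu_y .
$$
If $S$ is a Boolean combination of sets $S_i$, then any pair separated by $S$ is separated by some $S_i$. Hence $\pi(S)\leq\sum_i\pi(S_i)$.

For $\lambda>0$ and $z\in X$, let $r_\lambda(z)$ be the largest $r>0$ with $\mu(B(z,r))\geq\lambda r^\beta$. It exists because $\mu_z>0$ and $\mu(X)<\infty$. By maximality,
\begin{equation}\label{eq:growth}
\mu(B(z,R))\,\leq\,\lambda R^\beta\quad\text{for all }R\geq r_\lambda(z),\quad\text{with equality for }R=r_\lambda(z).
\end{equation}
Let $M\geq10^5$ be a constant, to be chosen below. A partition of $X$ is a \emph{$\lambda$-partition} if each block $A$ has a center $z_A$ such that, for the radius $r_A=r_\lambda(z_A)$,
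$$
B(z_A,r_A)\,\subseteq\,A\,\subseteq\,B(z_A,5r_A)\qquad\text{and}\qquad\pi(A)\,\leq\,M\lambda\,\mu(A).
$$
By (\ref{eq:growth}), such a block satisfies
\begin{equation}\label{eq:mass}
\lambda r_A^\beta\,\leq\,\mu(A)\,\leq\,25\lambda r_A^\beta .
\end{equation}
The key lemma says that these partitions can be coarsened with no loss in $M$.

\begin{lem}\label{lem:key}
There is an absolute constant $M$ such that, for $\Lambda=M^{1/(2-\beta)}$ and all $\lambda>0$, every $\Lambda\lambda$-partition $\cP$ refines some $\lambda$-partition.
\end{lem}

\begin{proof}
The constants $b$ and $C_1$ in this proof are absolute; in particular, they do not depend on $M$. Note that $\Lambda\geq M\geq 10^5$.

\emph{Step 1: rounding a ball.} Let $z\in X$, $r=r_\lambda(z)$ and $a\in\{1,4\}$. We claim that some union $S$ of blocks of $\cP$ satisfies
\begin{equation}\label{eq:round}
B(z,ar)\,\subseteq\,S\,\subseteq\,B(z,(a+1)r)\qquad\text{and}\qquad\pi(S)\,\leq\,C_1\lambda\,\mu(B(z,r)).
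\end{equation}
After dividing $d$ by $r$ and $\mu$ by $\lambda r^\beta$, we may assume that $r=\lambda=1$ and that $\cP$ is a $\Lambda$-partition.

Push the restriction of $\mu$ to $B(z,6)$ forward to $\RR$ under $d(z,\cdot)$. This measure has mass at most $36$. By the weak type inequality for the Hardy--Littlewood maximal function on $\RR$, there are an absolute constant $b\geq30$ and a radius $t\in(a,a+\frac12)$ such that
\begin{equation}\label{eq:shell}
\mu\{\,x:|d(z,x)-t|\leq\rho\,\}\,\leq\,b\rho\qquad\text{for all }0<\rho\leq1 .
\end{equation}
Let $S_0=B(z,t)$. For $\rho\leq1$, both points of a pair counted in $N_\rho(S_0)$ lie in the shell (\ref{eq:shell}), so $N_\rho(S_0)\leq b^2\rho^2\leq b^2\rho^\beta$. For $\rho>1$ we have $N_\rho(S_0)\leq\mu(B(z,5))\,\mu(B(z,6\rho))\leq900\rho^\beta$. Thus $\pi(S_0)\leq b^2$.

Call a block $A\in\cP$ \emph{split} if it meets both $S_0$ and its complement. Such a block lies in $B(z,5+10r_A)$. By (\ref{eq:growth}) and (\ref{eq:mass}), we have $\Lambda r_A^\beta\leq(5+10r_A)^\beta$. Since $\Lambda^{1/\beta}>300$, this forces $10r_A<\frac12$. A split block also lies in the shell (\ref{eq:shell}) with $\rho=10r_A$. Hence $\Lambda r_A^\beta\leq10b\,r_A$, and so
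$$
r_A\,\leq\,(10b)^4\,\Lambda^{-1/(\beta-1)} .
$$
We apply (\ref{eq:shell}) once more, for the largest radius of a split block. It shows that the split blocks have total mass at most $(10b)^5\Lambda^{-1/(\beta-1)}$. Their total perimeter is therefore at most
$$
(10b)^5\,M\Lambda^{(\beta-2)/(\beta-1)}\,\leq\,(10b)^5\,M\Lambda^{\beta-2}\,=\,(10b)^5 .
$$
This is where we need $\beta<2$. The union $S$ of $S_0$ and the split blocks satisfies (\ref{eq:round}) with $C_1=b^2+(10b)^5$.

\emph{Step 2: assembling the partition.} Choose $z_1,z_2,\ldots$ greedily. The point $z_i$ maximizes $r_\lambda$ outside $\bigcup_{j<i}B(z_j,4r_j)$, and $r_i=r_\lambda(z_i)$. We stop when these balls cover $X$. Then $r_1\geq r_2\geq\cdots$, and $d(z_i,z_j)>4r_j$ for $j<i$. Let $I_i$ and $O_i$ be the sets from Step 1 for the point $z_i$, with $a=1$ and $a=4$ respectively. The inner sets $I_i$ are pairwise disjoint, the outer sets $O_i$ cover $X$, and $I_i\subseteq O_i$.

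Assign each point of $I_i$ to $i$. Assign every remaining point $x$ to the largest $i$ with $x\in O_i$. The resulting blocks are
$$
A_i\,=\,I_i\,\cup\,\Bigl(O_i\setminus\Bigl(\,\bigcup_{j<i}I_j\,\cup\,\bigcup_{j>i}O_j\Bigr)\Bigr).
$$
They are unions of blocks of $\cP$, and $B(z_i,r_i)\subseteq A_i\subseteq B(z_i,5r_i)$.

In this formula we may drop all sets that miss $O_i$. Let $J$ consist of $i$ and the indices that remain. If $j\in J$ and $j>i$, then $r_j\leq r_i$ and $d(z_i,z_j)\leq10r_i$. If $j\in J$ and $j<i$, then $4r_j<d(z_i,z_j)\leq2r_j+5r_i$, and so $r_j<\frac52r_i$. In all cases $B(z_j,r_j)\subseteq B(z_i,13r_i)$. The balls $B(z_j,r_j)$ are disjoint, so (\ref{eq:round}) and (\ref{eq:growth}) give
$$
\pi(A_i)\,\leq\,2C_1\lambda\sum_{j\in J}\mu(B(z_j,r_j))\,\leq\,2C_1\lambda\,\mu(B(z_i,13r_i))\,\leq\,338\,C_1\lambda\,\mu(A_i).
$$
The lemma holds with $M=338\,C_1$.
\end{proof}

We now compare the two quadratic forms.

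\begin{proof}[Proof of Theorem~\ref{thm:metric}]
By Proposition~\ref{prop:small}, we may assume $\frac12\leq s<2$. Set $\beta=1+s/2$ and $\varepsilon=\beta-s=2-\beta$. For all large $\lambda$, the singletons form a $\lambda$-partition. Lemma~\ref{lem:key} yields $\Lambda^k$-partitions $\cP_k$ for $k\in\ZZ$, such that $\cP_{k+1}$ refines $\cP_k$, and $\cP_k$ consists of singletons for large $k$. Blocks on different levels are regarded as different.

Let $A_k(x)$ be the block of $x$ in $\cP_k$. We write $R_k(x)$ for its radius and $F_k(x)$ for the average of $f$ on it. From (\ref{eq:mass}) we get
$$
R_{k+1}(x)\,\leq\,(25/\Lambda)^{1/\beta}R_k(x)\,\leq\,\tfrac12R_k(x).
$$
In particular, $\cP_k=\{X\}$ for very negative $k$. For $x\neq y$, let $k(x,y)$ be the largest level on which $x$ and $y$ share a block. Then $u(x,y)=10R_{k(x,y)}(x)$ is an ultrametric with $u\geq d$.

Give each $A\in\cP_k$ the weight $w_A=\Lambda^kr_A^\varepsilon$, and put $H=\sum_k\sum_{A\in\cP_k}w_A\var_A$. By (\ref{eq:mass}) we have $w_A\leq\mu(A)r_A^{-s}$. Using (\ref{eq:var}) and summing a geometric series, we find
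\begin{equation}\label{eq:H}
H\,\leq\,\sum_{\{x,y\}}\mu_x\mu_y(f_x-f_y)^2\sum_{k\leq k(x,y)}R_k(x)^{-s}\,\leq\,400\,E_{u,s}(f).
\end{equation}

It remains to bound $E_{d,s}(f)$ by $H$. For an ordered pair $(x,y)$ of distinct points, abbreviate $k=k(x,y)$ and $d=d(x,y)$. Since $F_k(x)=F_k(y)$, we have
\begin{equation}\label{eq:ordered}
E_{d,s}(f)\,\leq\,2\sum_{(x,y)}\mu_x\mu_y\,d^{-s}\,(f_x-F_k(x))^2 .
\end{equation}
Let $l=l(x,y)$ be the smallest level $l\geq k$ with $R_{l+1}(x)<d$. Then $d\leq10R_l(x)$. For $k<j\leq l$ we have $d\leq R_j(x)$ and $y\notin A_j(x)$. The radii decrease geometrically, so $\sum_{k<j\leq l}(d/R_j(x))^{\varepsilon/2}\leq C/\varepsilon$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
(f_x-F_k(x))^2\,\leq\,2(f_x-F_l(x))^2+\frac C\varepsilon\sum_{k<j\leq l}\Bigl(\frac{R_j(x)}{d}\Bigr)^{\varepsilon/2}\bigl(F_j(x)-F_{j-1}(x)\bigr)^2 .
\end{equation}
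We insert (\ref{eq:split}) into (\ref{eq:ordered}) and treat the two terms separately. Both estimates use the following consequence of integration by parts. If a measure $\nu$ on $(0,R]$ satisfies $\nu((0,\rho])\leq\alpha\rho^\beta$ for all $\rho$, and $0<\sigma<\beta$, then
\begin{equation}\label{eq:parts}
\int\rho^{-\sigma}\,d\nu(\rho)\,\leq\,\frac{\beta}{\beta-\sigma}\,\alpha R^{\beta-\sigma}.
\end{equation}

For the first term, fix $x$ and $l$. The points $y$ with $l(x,y)=l$ satisfy $R_{l+1}(x)<d\leq10R_l(x)$. For $\rho\geq R_{l+1}(x)$, the ball $B(x,\rho)$ lies within distance $6\rho$ of the center of $A_{l+1}(x)$. By (\ref{eq:growth}), its mass is at most $36\Lambda^{l+1}\rho^\beta$. Hence (\ref{eq:parts}) with $\sigma=s$ yields
$$
\sum_{y\,:\,l(x,y)=l}\mu_y\,d^{-s}\,\leq\,\frac{C\Lambda}{\varepsilon}\,w_{A_l(x)} .
$$
Multiply by $\mu_x(f_x-F_l(x))^2$ and sum over $x$ and $l$. The first term contributes at most $C\Lambda\varepsilon^{-1}H$.

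For the second term, fix a block $A'\in\cP_j$ with parent $A\in\cP_{j-1}$. For $x\in A'$ we have $F_j(x)-F_{j-1}(x)=\bar f_{A'}-\bar f_A$. This difference occurs only for pairs with $y\notin A'$ and $d\leq r_{A'}$. By (\ref{eq:parts}) with $\sigma=s+\varepsilon/2$,
$$
\sum_{\substack{x\in A',\;y\notin A'\\ d\leq r_{A'}}}\mu_x\mu_y\,d^{-s}\Bigl(\frac{r_{A'}}{d}\Bigr)^{\varepsilon/2}
\,\leq\,\frac4\varepsilon\,\pi(A')\,r_{A'}^\varepsilon\,\leq\,\frac{4M\Lambda}{\varepsilon}\,w_A\,\mu(A').
$$
The sum of $\mu(A')(\bar f_{A'}-\bar f_A)^2$ over the children $A'$ of $A$ is at most $\var_A$. So the second term contributes at most $C\Lambda\varepsilon^{-2}H$.

Together with (\ref{eq:H}), this shows $E_{d,s}\leq CM^{1/\varepsilon}\varepsilon^{-2}E_{u,s}$. Since $\varepsilon=(2-s)/2$ and $s\geq\frac12$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $q=2^s$. The lower bounds in (b) and (c) are given by Theorem~\ref{thm:polygon}. For the lower bound in (a), we may assume that $s$ is close to $2$. If $m=\lceil e^{1/(2-s)}\rceil$, then the weights of $K_{m,s}$ and $K_{m,2}$ agree within an absolute factor. Hence $D(K_{m,s})\geq c(2-s)^{-2}\geq c(4-q)^{-2}$. The upper bound in (a) follows from Proposition~\ref{prop:reduce} and Theorem~\ref{thm:metric}, since $s\leq2(q-1)$ and $2-s\geq(4-q)/4$.

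Now let $s\geq2$, let $K$ be $q$-relaxed, and let $d$ be the metric from Proposition~\ref{prop:reduce}. Put $\sigma=2-1/\sqrt{\log n}$. Let $d'$ be the shortest path metric of the complete graph with edge lengths $d^{s/\sigma}$. A shortest path has fewer than $n$ edges, so H\"older's inequality gives
$$
(d')^\sigma\,\leq\,d^s\,\leq\,n^{s-\sigma}(d')^\sigma .
$$
Apply Theorem~\ref{thm:metric} to $d'$ and $\sigma$, and call the resulting ultrametric $u'$. The ultrametric $u$ defined by $u^s=n^{s-\sigma}(u')^\sigma$ satisfies $u\geq d$ and
$$
E_{d,s}\,\leq\,E_{d',\sigma}\,\leq\,e^{C\sqrt{\log n}}E_{u',\sigma}\,=\,e^{C\sqrt{\log n}}\,n^{s-\sigma}E_{u,s}.
$$
Hence $D(K)\leq q^2n^{s-2}e^{C\sqrt{\log n}}$. This proves (b), and it proves (c) for $q\leq8$.

For $q>8$ we use three known results, which apply to any connected weighted graph on $m$ vertices with Laplacian $L$. By \cite{BSS}, there is a reweighted subgraph $G$ with $O(m)$ edges such that $L_G\preceq L\preceq2L_G$. By \cite{EEST}, the graph $G$ has a spanning tree $U$ of average edge stretch $O(\log^3m)$, where lengths are reciprocal weights. By \cite[Theorem 2.1]{SW}, the total stretch equals the trace of $L_GL_U^{\dagger}$. Therefore $L_U\preceq L\preceq O(m\log^3m)\,L_U$. The reduced Laplacian of $U$ is the concentration matrix of Brownian motion on $U$, observed at all vertices. It is a tree matrix, as one sees by moving the label of each inner vertex to a new pendant edge of length zero. Thus $D_n(q)=O(n\log^3n)$ for all $q$, and (c) follows.
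\end{proof}

Theorem~\ref{thm:main} has a direct meaning for the log-likelihood $\log\det K'-{\rm trace}(\Sigma K')$ of a sample covariance matrix $\Sigma$. If $K'\preceq\Sigma^{-1}\preceq DK'$, then its value at $K'$ is within $n\log D$ of the unconstrained maximum. So, if $\Sigma^{-1}$ is $q$-relaxed with $q<4$, then the best tree loses at most $C(q-1)/(4-q)$ per leaf.

We have determined the threshold and all polynomial exponents, but not the exact growth at the threshold. It remains open whether $D_n(4)$ has order $\log^2n$, and whether $\sup_nD_n(q)$ has order $(4-q)^{-2}$ as $q$ increases to $4$.

\end{document}
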